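\documentclass[sigconf,nonacm]{acmart}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\Xreach}{X_{\mathrm{reach}}}
\newcommand{\Xavoid}{X_{\mathrm{avoid}}}
\newcommand{\Xsafe}{X_{\mathrm{safe}}}
\newcommand{\Sreach}{S_{\mathrm{reach}}}
\newcommand{\Ssafe}{S_{\mathrm{safe}}}
\newcommand{\savoid}{s_{\mathrm{avoid}}}
\newcommand{\lo}{\underline{p}}
\newcommand{\up}{\overline{p}}

\begin{document}

\title{Uncertain MDP Abstractions of Conditional Mean Embeddings: A Short Proof of Correctness}
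\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gracia and Lahijanian control an unknown stochastic system by learning a conditional mean embedding (CME) of its dynamics and abstracting it into an uncertain Markov decision process (UMDP). Their reach-avoid guarantee rests on earlier results about robust dynamic programming, strategy extraction, and refinement. We give a short proof that uses none of these. As in their work, we assume finitely many controls, a bounded kernel, a compact set containing the successors of safe states, and a high-confidence bound on the learning error. The main step is a comparison lemma for value iteration, which yields both an optimal stationary strategy and the lower bound for the unknown system. The original statement needs two corrections, which we justify by counterexamples. The learning error must be scaled by the size of the kernel, and the upper bound must use an enlarged target when the partition does not respect the specification.
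\end{abstract}

\keywords{Stochastic Systems, Kernel Methods, Finite Abstraction, Uncertain MDPs, Value Iteration}

\maketitle

\section{Introduction}
\label{sec:intro}

A controller learned from data can be trusted in a safety-critical task only if its guarantee applies to the system that produced the data. Abstraction-based methods obtain such a guarantee by solving a finite model and transferring the solution to the continuous system. When the time horizon is unbounded, this is delicate: an action can preserve the optimal value forever without ever leading to the goal.

Gracia and Lahijanian~\cite{source} carry out this program for \emph{conditional mean embeddings} (CMEs) and \emph{uncertain Markov decision processes} (UMDPs). Their main result \cite[Theorem~6.3]{source} places the true reach-avoid probability between two numbers computed by \emph{robust dynamic programming} (RDP). They prove that the abstraction is sound for one step \cite[Theorem~5.7]{source}. For the rest, they cite \cite[Theorems~6.2 and~6.4]{switched} for the convergence of RDP and the extraction of an optimal stationary strategy, and they refer to an analogous argument in \cite[Theorem~2]{gp} for the transfer to the system.

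Other transfer arguments use induction on the horizon~\cite{structural} or probabilistic alternating simulations~\cite{alternating}. The recent analysis in~\cite{optimality} treats finite horizons and replaces a value function by its infimum on each cell, a device that we also use. On the finite side, work~\cite{solving} obtains stationary optimal strategies for closed ambiguity sets of constant support, a property that CME abstractions need not have. Work~\cite{heck} handles general compact sets and analyzes a modified Bellman operator through its trap sets.

The closest antecedent of our argument is due to Chatterjee, de Alfaro, and Henzinger \cite[Section~4]{cdh}. For concurrent games, they assign to each state the move used when its value last increased. Their analysis separates the states of value zero, shows through value classes that the resulting strategy is absorbed almost surely, and then turns absorption into a probability bound. We adopt their selection rule and replace this analysis by one inequality. To do so, we examine a state at which two value vectors differ the most, a familiar idea in stochastic games~\cite{eisentraut,heck}, and we take the \emph{first iteration} at which that difference occurs.

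In this work, we prove the guarantee of~\cite{source} from first principles, with no discounting, graph decomposition, absorption argument, or simulation relation. There are three contributions:
(i) a short comparison lemma (Lemma~\ref{lem:comparison}) that applies both to the UMDP and to the unknown system;
(ii) a complete proof, under Assumptions~\ref{ass:bound} and~\ref{ass:compact}, of the guarantee for every optimal stationary strategy, together with the existence of such a strategy and a lower bound after any finite number of iterations; and
(iii) two necessary corrections to the statement, concerning the learning radius and the upper bound (Section~\ref{sec:examples}).
Our one-step estimate is that of~\cite{source} in condensed form. The simplification lies in the passage from one step to an unbounded horizon.

\section{Basic Notation}

For a finite set $S$, we write $\Pcal(S)$ for its probability simplex and $\delta_s$ for the point mass at $s$. For $\gamma\in\Pcal(S)$ and $v:S\to\reals$, let $\gamma\cdot v:=\sum_{s}\gamma(s)v(s)$. Inequalities between functions are pointwise, $\mathbf 1_G$ is the indicator of $G$, and random states are set in bold.

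\section{Problem Formulation}

Let $U$ be a finite set of controls and $\Tau$ an unknown Borel transition kernel on $\reals^n$. The system is
\begin{equation}
\label{eq:sys}
\x_{t+1}\sim\Tau(\cdot\mid \x_t,u_t),\qquad u_t\in U.
\end{equation}
Fix disjoint Borel sets $\Xreach$ and $\Xavoid$, and put $\Xsafe:=\reals^n\setminus\Xavoid$. A trajectory satisfies the specification $\varphi_x$ if it enters $\Xreach$ without having visited $\Xavoid$. We write $\Prob_x^\pi[\varphi_x]$ for the probability of this event from $x$ under a Borel policy $\pi:\reals^n\to U$.

\begin{problem}
\label{prob:main}
For each $u\in U$, we observe $N$ independent pairs $(\hat x^{(i)},\hat x_+^{(i)})$ with $\hat x^{(i)}\sim P$ and $\hat x_+^{(i)}\sim\Tau(\cdot\mid\hat x^{(i)},u)$. Find a policy $\pi$ and bounds on $\Prob_x^\pi[\varphi_x]$ that, with confidence $1-\delta$, hold for all initial states in a given compact set $X$.
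\end{problem}

\section{Preliminaries}

\subsection{Conditional Mean Embeddings}

Let $k$ be a bounded, measurable, symmetric, positive semidefinite kernel on $\reals^n$ with reproducing kernel Hilbert space $\Hk$, and write $k_y:=k(\cdot,y)$. Expectations in $\Hk$ are defined through their inner products with elements of $\Hk$. The CME and its estimate from the data for control $u$ are
\[
\mu_u(x):=\E_{\y\sim\Tau(\cdot\mid x,u)}[k_{\y}],
\qquad
\hat\mu_u(x):=\sum_{i=1}^N\beta_i(x)\,k_{\hat x_+^{(i)}}.
\]
Here $\beta(x):=(K_{\hat x\hat x}+N\lambda I)^{-1}(k(x,\hat x^{(i)}))_{i\le N}$, the matrix $K_{\hat x\hat x}$ is the Gram matrix of the inputs, and $\lambda$ may depend on $N$. Let $\HK$ be the space of $\Hk$-valued functions with reproducing kernel $K:=k\,\mathrm{Id}$. We make the two assumptions of~\cite{source}.

\begin{assumption}
\label{ass:bound}
Each $\mu_u$ lies in $\HK$. For the sampling distribution $P$ and all $\varepsilon_0>0$ and $\delta\in(0,1)$, there is $N_{\varepsilon_0,\delta}$ such that $N\ge N_{\varepsilon_0,\delta}$ implies $\max_u\|\mu_u-\hat\mu_u\|_{\HK}\le\varepsilon_0$ with probability at least $1-\delta$.
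\end{assumption}

\begin{assumption}
\label{ass:compact}
The compact set $X$ satisfies $\Tau(X\mid x,u)=1$ whenever $x\in\Xsafe$ and $u\in U$.
\end{assumption}

Put $\kappa:=\sup_{x\in X}\sqrt{k(x,x)}$. For $F\in\HK$ and $h\in\Hk$, we have $\langle F(x),h\rangle_{\Hk}=\langle F,K(\cdot,x)h\rangle_{\HK}$ and $\|K(\cdot,x)h\|_{\HK}^2=k(x,x)\|h\|_{\Hk}^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:evaluation}
\|F(x)\|_{\Hk}\le\kappa\|F\|_{\HK}\qquad\forall x\in X.
\end{equation}

\subsection{Uncertain MDPs}

A UMDP $\Ucal=(S,A,\Gamma)$ has finitely many states and actions, and an \emph{ambiguity set} $\Gamma_{s,a}\subseteq\Pcal(S)$ for each pair $(s,a)$. A \emph{strategy} $\sigma$ assigns an action to each finite path. It is \emph{stationary} if it depends only on the current state. An \emph{adversary} $\xi$ selects the law $\xi(s,a,t)\in\Gamma_{s,a}$ of the next state.

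Given a target $\Sreach\subseteq S$ and an absorbing state $\savoid\notin\Sreach$, let $\varphi$ be the event of reaching $\Sreach$. Define
\[
w_\sigma(s):=\inf_\xi\Prob_s^{\sigma,\xi}[\varphi],
\qquad
w^*(s):=\sup_\sigma w_\sigma(s).
\]
A strategy is \emph{optimal} if $w_\sigma=w^*$. We use the following classical observation (see, e.g., \cite{dubins}) for both the UMDP and the system.

\begin{lemma}
\label{lem:majorant}
Let $(\z_t)$ be a process started at $z_0$, and let $\tau$ be its first entrance time into the union of two disjoint measurable sets $G$ and $H$. Let $f$ be a measurable $[0,1]$-valued function with $f=1$ on $G$. If $\E[f(\z_{t+1})\mid\z_0,\dots,\z_t]\le f(\z_t)$ almost surely on $\{t<\tau\}$ for each $t$, then $\Prob[\tau<\infty,\ \z_\tau\in G]\le f(z_0)$.
\end{lemma}
\begin{proof}
The sequence $\E f(\z_{\min(t,\tau)})$ is nonincreasing. Hence $\Prob[\tau\le t,\ \z_\tau\in G]\le \E f(\z_{\min(t,\tau)})\le f(z_0)$. Let $t\to\infty$.
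\end{proof}

\section{UMDP Abstraction}

In this section, we recall the construction of~\cite{source} and check that it contains the true one-step transitions.

\subsection{Construction}

\begin{definition}[Partition]
A finite partition $S=\Ssafe\cup\{\savoid\}$ of $X$ into nonempty Borel cells is \emph{conservative} if every cell of $\Ssafe$ lies in $\Xsafe$. Let $\Sreach$ consist of the cells of $\Ssafe$ that lie in $\Xreach$. The partition is \emph{exact} if, in addition, $\savoid\subseteq\Xavoid$ and every cell meeting $\Xreach$ belongs to $\Sreach$.
\end{definition}

We write $q(x)$ for the cell containing $x\in X$. Each cell $s$ has a representative $c_s$, for instance its center.

\begin{definition}[Abstraction]
\label{def:abstraction}
Let $S$ be conservative, $A:=U$, and $\Gamma_{\savoid,a}:=\{\delta_{\savoid}\}$. For $s\in\Ssafe$, let
\[
\Gamma_{s,a}:=\Big\{\gamma\in\Pcal(S):\Big\|\sum_{s'\in S}\gamma(s')k_{c_{s'}}-\hat\mu_a(c_s)\Big\|_{\Hk}\le\varepsilon\Big\}.
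\]
The radius, which may depend on $a$, is any $\varepsilon\ge\varepsilon_1+\varepsilon_2+\varepsilon_3$, where $\varepsilon_1>0$ is a parameter and
\begin{align*}
\varepsilon_2&:=\sup_{x\in X}\|\hat\mu_a(x)-\hat\mu_a(c_{q(x)})\|_{\Hk},\\
\varepsilon_3&:=\sup_{y\in X}\|k_{c_{q(y)}}-k_y\|_{\Hk}.
\end{align*}
\end{definition}

\begin{remark}
\label{rem:typo}
This $\varepsilon_3$ is the one used in the proof of \cite[Theorem~5.7]{source}. The formula printed in \cite[(6b)]{source} has $k(c_s,y)$ in place of $2k(c_s,y)$. For a nonnegative kernel, that only enlarges the radius, which Definition~\ref{def:abstraction} allows. We make $\savoid$ absorbing by definition, as the notion of soundness in~\cite{source} requires.
\end{remark}

\subsection{Soundness of the Abstraction}

For $x\in\Xsafe$, put $\gamma_{x,a}(s'):=\Tau(s'\mid x,a)$. By Assumption~\ref{ass:compact}, $\gamma_{x,a}\in\Pcal(S)$.

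\begin{theorem}[Soundness]
\label{thm:soundness}
Let Assumptions~\ref{ass:bound} and~\ref{ass:compact} hold, with $N\ge N_{\varepsilon_0,\delta}$ and $\varepsilon_1\ge\kappa\varepsilon_0$. With confidence at least $1-\delta$,
\begin{equation}
\label{eq:sound}
\gamma_{x,a}\in\Gamma_{s,a}\qquad\forall s\in\Ssafe,\ x\in s,\ a\in A.
\end{equation}
\end{theorem}
\begin{proof}
Work on the event of Assumption~\ref{ass:bound}, and let $\y\sim\Tau(\cdot\mid x,a)$. Then
\begin{multline*}
\sum_{s'}\gamma_{x,a}(s')k_{c_{s'}}-\hat\mu_a(c_s)=\big(\mu_a(x)-\hat\mu_a(x)\big)\\
+\big(\hat\mu_a(x)-\hat\mu_a(c_s)\big)+\E\big[k_{c_{q(\y)}}-k_{\y}\big].
\end{multline*}
The first term has norm at most $\varepsilon_1$ by~\eqref{eq:evaluation}, and the second at most $\varepsilon_2$. The third is an average of vectors of norm at most $\varepsilon_3$.
\end{proof}

Each $\Gamma_{s,a}$ is closed in the simplex and, under~\eqref{eq:sound}, nonempty. The kernel and the data play no further role.

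\section{Control Synthesis}

We now pass from~\eqref{eq:sound} to the unbounded horizon. Throughout this section, the ambiguity sets are nonempty and compact.

\subsection{Robust Dynamic Programming}

For $v:S\to\reals$, let $B_av(s):=\min_{\gamma\in\Gamma_{s,a}}\gamma\cdot v$. Since each $\gamma$ is a probability vector, for every constant $d$,
\begin{equation}
\label{eq:shift}
v\le v'+d\quad\Longrightarrow\quad B_av\le B_av'+d.
\end{equation}
The RDP recursion starts from $\lo^0:=\mathbf 1_{\Sreach}$ and sets
\begin{equation}
\label{eq:rdp}
\lo^{t}(s):=
\begin{cases}
1 & \text{if } s\in\Sreach,\\
\max_{a\in A}B_a\lo^{t-1}(s) & \text{otherwise.}
\end{cases}
\end{equation}
Clearly $\lo^0\le\lo^1$. By~\eqref{eq:shift}, the iterates are nondecreasing and the update is continuous, so they converge to a fixed point $\lo:S\to[0,1]$.

Following~\cite{cdh}, we record stationary strategies along the way. Let $\sigma_0$ be arbitrary. If $\lo^t(s)>\lo^{t-1}(s)$, let $\sigma_t(s)$ be a maximizing action in~\eqref{eq:rdp}. Otherwise, keep $\sigma_t(s):=\sigma_{t-1}(s)$.

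For a stationary $\sigma$, call $m:S\to[0,1]$ \emph{$\sigma$-excessive} if
\[
m=1\ \text{ on }\Sreach,
\qquad
m(s)\ge B_{\sigma(s)}m(s)\ \text{ for } s\notin\Sreach.
\]

\begin{lemma}[Comparison]
\label{lem:comparison}
For every $T\ge0$, every $\sigma_T$-excessive function $m$ satisfies $m\ge\lo^T$.
\end{lemma}
\begin{proof}
The gaps $d_t:=\max_s\big(\lo^t(s)-m(s)\big)$ are nondecreasing, and $d_0\le0$. Suppose that $d_T>0$. Let $t\ge1$ be the first index with $d_t=d_T$, and let $s$ attain $d_t$. From $d_{t-1}<d_t=d_T$ we get
\[
\lo^{t-1}(s)<\lo^t(s)=\lo^T(s).
\]
Thus $s\notin\Sreach$, and step $t$ is the last increase at $s$ up to time $T$. The action $a:=\sigma_T(s)$ is therefore the one chosen at step $t$. Applying~\eqref{eq:shift} to $\lo^{t-1}\le m+d_{t-1}$ gives
\[
m(s)+d_t=B_a\lo^{t-1}(s)\le B_am(s)+d_{t-1}\le m(s)+d_{t-1},
\]
which contradicts $d_{t-1}<d_t$.
\end{proof}

The lemma supplies the facts about RDP that~\cite{source} imports.

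\begin{proposition}[RDP]
\label{prop:rdp}
(i) If $\sigma$ is stationary, then $w_\sigma$ is the least $\sigma$-excessive function.
(ii) We have $\lo=w^*$, and $\sigma_T$ is optimal for all sufficiently large $T$.
\end{proposition}
\begin{proof}
For $v:S\to[0,1]$, let $\xi_v$ be an adversary that always picks a minimizer of $\gamma\cdot v$. Below, Lemma~\ref{lem:majorant} is used with $G=\Sreach$ and $H=\{\savoid\}$.

(i) Clearly $w_\sigma=1$ on $\Sreach$. For $s\notin\Sreach$ and any $\xi$, the time shift of $\xi$ is again an adversary. Conditioning on the first step gives
\[
\Prob_s^{\sigma,\xi}[\varphi]\ge\xi(s,\sigma(s),0)\cdot w_\sigma\ge B_{\sigma(s)}w_\sigma(s),
\]
so $w_\sigma$ is $\sigma$-excessive. If $m$ is $\sigma$-excessive, Lemma~\ref{lem:majorant} with $f=m$ gives $w_\sigma(s)\le\Prob_s^{\sigma,\xi_m}[\varphi]\le m(s)$.

(ii) Outside $\Sreach$, we have $B_a\lo\le\lo$ for every $a$. By Lemma~\ref{lem:majorant} with $f=\lo$, no strategy achieves more than $\lo$ against $\xi_{\lo}$. Together with (i) and Lemma~\ref{lem:comparison}, this yields
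\[
\lo^T\le w_{\sigma_T}\le w^*\le\lo.
\]
Letting $T\to\infty$ shows that $w^*=\lo$, and that any strategy occurring infinitely often in $(\sigma_T)$ is optimal. There are finitely many stationary strategies, so eventually only these occur.
\end{proof}

\textbf{Policy and upper bound.}
The \emph{refinement} of a stationary $\sigma$ is the policy $\pi(x):=\sigma(q(x))$ on $X$, extended by a fixed control outside $X$. Let $S^+$ consist of the cells that meet $\Xreach$, together with $\savoid$ if it meets $\Xsafe$. For an exact partition, $S^+=\Sreach$. Starting from $\up^0:=\mathbf 1_{S^+}$, set
\begin{equation}
\label{eq:upper}
\up^{t}(s):=
\begin{cases}
1 & \text{if } s\in S^+,\\
\max_{\gamma\in\Gamma_{s,\sigma(s)}}\gamma\cdot\up^{t-1} & \text{otherwise.}
\end{cases}
\end{equation}
As before, the iterates increase to a fixed point $\up:S\to[0,1]$.

\subsection{Correctness}

\begin{theorem}[Correctness]
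\label{thm:correctness}
Let Assumptions~\ref{ass:bound} and~\ref{ass:compact} hold, with $N\ge N_{\varepsilon_0,\delta}$ and $\varepsilon_1\ge\kappa\varepsilon_0$, and let $\Ucal$ be as in Definition~\ref{def:abstraction}. The following holds with confidence at least $1-\delta$. The UMDP has an optimal stationary strategy. For every such strategy $\sigma$, with refinement $\pi$ and with $\up$ the limit of~\eqref{eq:upper},
\[
\lo(q(x))\le\Prob_x^\pi[\varphi_x]\le\up(q(x))\qquad\forall x\in X.
\]
For every $T\ge0$, the same bounds hold for $\sigma=\sigma_T$ with $\lo^T$ in place of $\lo$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:soundness}, we may assume~\eqref{eq:sound}. Existence then follows from Proposition~\ref{prop:rdp}(ii). Fix any stationary $\sigma$, and put
\[
V(x):=\Prob_x^\pi[\varphi_x],\qquad m(s):=\inf_{x\in s}V(x).
\]

\emph{Lower bound.} We show that $m$ is $\sigma$-excessive. It equals $1$ on $\Sreach$, and the required inequality is trivial at the absorbing state $\savoid$. For $x\in s\in\Ssafe$ and $a=\sigma(s)$,
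\[
V(x)\ge\int_XV(y)\,\Tau(dy\mid x,a)\ge\gamma_{x,a}\cdot m\ge B_am(s).
\]
The first inequality holds because $V(x)=1$ if $x\in\Xreach$, and it is an equality otherwise by the Markov property. The last one is~\eqref{eq:sound}. Taking the infimum over $x\in s$ proves the claim.

If $\sigma$ is optimal, Proposition~\ref{prop:rdp} now gives $m\ge w_\sigma=\lo$. If $\sigma=\sigma_T$, Lemma~\ref{lem:comparison} gives $m\ge\lo^T$ directly.

\emph{Upper bound.} Apply Lemma~\ref{lem:majorant} with $G=\Xreach$, $H=\Xavoid$, and $f:=\up\circ q$ on $X$, extended by $1$ elsewhere. Then $f=1$ on $G$. Before time $\tau$, the state $x$ lies in $X\cap\Xsafe$ almost surely, by Assumption~\ref{ass:compact}. Let $s=q(x)$. If $s\in S^+$, then $f(x)=1$ and the hypothesis of the lemma is immediate. Otherwise $s\in\Ssafe$, and by~\eqref{eq:sound} and~\eqref{eq:upper} the expected next value of $f$ is
\[
\gamma_{x,\sigma(s)}\cdot\up\le\up(s)=f(x).
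\]
Hence $V\le f$ on $X$.
\end{proof}

This solves Problem~\ref{prob:main}.

\begin{remark}
For an exact partition and $\kappa\le1$, we may take $\varepsilon_1=\varepsilon_0$, and Theorems~\ref{thm:soundness} and~\ref{thm:correctness} give Theorems~5.7 and~6.3 of~\cite{source}. There, the strategy is an optimal stationary one returned by a routine from~\cite{switched}. Our theorem covers every optimal stationary strategy, however computed, and the sequence $(\sigma_T)$ provides one without that routine. We give no bound on the time after which $\sigma_T$ is optimal.
\end{remark}

\begin{remark}
In~\cite{source}, the upper bound is also described as $\sup_\xi\Prob_s^{\sigma,\xi}[\varphi]$. For an exact partition, this equals $\up(s)$. It is at most $\up(s)$ by Lemma~\ref{lem:majorant}. It is at least $\up^t(s)$ for every $t$, since the adversary may maximize $\gamma\cdot\up^{t-1-i}$ at each time $i<t$.
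\end{remark}

\section{Necessity of the Corrections}
\label{sec:examples}

The statements in~\cite{source} take $\varepsilon_1=\varepsilon_0$ for every bounded kernel, and they use $\Sreach$ in~\eqref{eq:upper} for every conservative partition. Each choice can make the conclusion false. The two examples below are not needed for the proof above.

\begin{example}[The enlarged target]
Take a conservative partition such that $\Xreach$ meets $X$ but contains no cell. Then $\Sreach=\emptyset$, and running~\eqref{eq:upper} with $\Sreach$ in place of $S^+$ returns $0$ everywhere. The true probability from any $x\in X\cap\Xreach$ is $1$.
\end{example}

\begin{example}[The factor $\kappa$]
Let $X=\{-1,1,2\}$ be partitioned into singletons, with $\Xavoid=\{-1\}$, $\Xreach=\{2\}$, and one control. This partition is exact. The successor of $x$ is $2$ with probability $3/4$ if $x\ge0$ and with probability $1/4$ if $x<0$. Otherwise it is $-1$. The satisfaction probability from $x=1$ is thus $3/4$.

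Let $g(x)=1$ for $x\ge0$ and $g(x)=-1$ for $x<0$. Take $k(x,y)=100g(x)g(y)$, $P=\delta_1$, and $\lambda=1/N$. Then $\kappa=\|k_1\|_{\Hk}=10$, and $F(x):=g(x)k_1$ has norm $1$ in $\HK$. Direct computation gives
\[
\mu=\tfrac12F,\qquad \hat\mu=\hat cF,\qquad \hat c=\frac{100\sum_ig(\hat x_+^{(i)})}{100N+1}.
\]
Assumption~\ref{ass:bound} holds by the law of large numbers. Since $|\hat c|\le1$, we may take $N_{3/2,\delta}=1$ for every $\delta$.

Now let $N=1$ and $\varepsilon_1=\varepsilon_0=3/2$. We have $\varepsilon_2=\varepsilon_3=0$, while the printed formula mentioned in Remark~\ref{rem:typo} gives $\varepsilon_3=10$. Under either reading, the radius $\varepsilon_1+\varepsilon_2+\varepsilon_3$ is at most $11.5$. With probability $1/4$, the sampled successor is $-1$, so $\hat c=-100/101$. Every $\gamma$ in the ambiguity set of the cell $\{1\}$ then satisfies
\[
10\,\big|1-2\gamma(\savoid)+\tfrac{100}{101}\big|\le11.5,
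\]
which forces $\gamma(\savoid)\ge0.42$. The true transition has $\gamma(\savoid)=1/4$, and $\up(\{1\})\le0.58<3/4$. Both soundness and correctness therefore fail with probability at least $1/4$, however small $\delta$ is.
\end{example}

\section{Conclusion}

We gave a self-contained proof of the reach-avoid guarantee for UMDP abstractions of CMEs, under the assumptions of~\cite{source} and with two necessary corrections. The cellwise infimum of the true satisfaction probability is an excessive function, and a single comparison places every such function above the RDP iterate that produced the strategy. Since this step uses only~\eqref{eq:sound} and compactness of the ambiguity sets, it applies equally to other sound abstractions with compact ambiguity sets.

\begin{thebibliography}{11}

\bibitem{alternating}
T.~Badings and A.~Abate.
Probabilistic alternating simulations for policy synthesis in uncertain stochastic dynamical systems.
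arXiv:2508.05062, 2025.

\bibitem{cdh}
K.~Chatterjee, L.~de Alfaro, and T.~A. Henzinger.
Strategy improvement for concurrent reachability and safety games.
arXiv:1201.2834, 2012.

\bibitem{dubins}
L.~E. Dubins and L.~J. Savage.
\emph{How to Gamble If You Must: Inequalities for Stochastic Processes}.
McGraw-Hill, 1965.

\bibitem{eisentraut}
J.~Eisentraut, E.~Kelmendi, J.~K\v{r}et\'{\i}nsk\'y, and M.~Weininger.
Value iteration for simple stochastic games: Stopping criterion and learning algorithm.
\emph{Information and Computation} 285, 2022.

\bibitem{switched}
I.~Gracia, D.~Boskos, M.~Lahijanian, L.~Laurenti, and M.~Mazo Jr.
Efficient strategy synthesis for switched stochastic systems with distributional uncertainty.
\emph{Nonlinear Analysis: Hybrid Systems}, 2025. arXiv:2212.14260.

\bibitem{source}
I.~Gracia and M.~Lahijanian.
Data-driven control via conditional mean embeddings: Formal guarantees via uncertain MDP abstraction.
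arXiv:2512.13940, 2025.

\bibitem{optimality}
I.~Gracia and M.~Lahijanian.
On the optimality of uncertain MDP abstractions.
arXiv:2604.13377, 2026.

\bibitem{heck}
L.~Heck, K.~Phalakarn, Y.~C. Tsai, S.~Akshay, and S.~Junges.
Solving undiscounted robust MDPs with general uncertainty sets.
arXiv:2612.07599, 2026.

\bibitem{structural}
F.~B. Mathiesen, S.~Haesaert, and L.~Laurenti.
Scalable control synthesis for stochastic systems via structural IMDP abstractions.
arXiv:2411.11803, 2024.

\bibitem{solving}
T.~Meggendorfer, M.~Weininger, and P.~Wienh\"oft.
Solving robust Markov decision processes: Generic, reliable, efficient.
arXiv:2412.10185, 2024.

\bibitem{gp}
J.~Skovbekk (J.~Jackson), L.~Laurenti, E.~Frew, and M.~Lahijanian.
Formal verification of unknown dynamical systems via Gaussian process regression.
arXiv:2201.00655.

\end{thebibliography}

\end{document}
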